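# Blind Inversion of Random Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deconvolutional network (DCN) with random weights can draw a rough picture of the input of a random convolutional network (CNN), although it knows nothing about the weights of that CNN. We ask how much the best such *blind* decoder can recover. For VGG-type ReLU networks with Gaussian weights, circular padding and average pooling, the answer has a sharp threshold. Let the image have $n\times n$ pixels, with $3\nmid n$, and $c\in\{1,3\}$ colors, and let the total stride be $s\ge4$. If $n>\sqrt{2c}\,s^2$, almost every image can be recovered at full resolution, up to one orthogonal transformation of color space, with error of order $N^{-1/2}$ for $N$ channels. If $n<\sqrt{2c}\,s^2$, every blind decoder fails on almost every image. A decoder that knows the weights succeeds on both sides. The proof rests on the algebraic independence of the angles in the ReLU kernel.

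## 1 Introduction

A common way to learn what a CNN retains about an image is to invert its feature maps. He et al. (2017) do this for an untrained CNN in two ways. A DCN trained against the random encoder gives accurate reconstructions. More surprisingly, a DCN that is itself random gives recognizable ones, and they explain this by computing the output of a channel-averaged variant at infinite width. The second decoder has no information about the encoder's weights, and its output is blurred. Is the blur a weakness of this decoder, or the price of not knowing the weights? Two lines of work bear on this question, *inversion* and *secret encoding*.

Inversion methods usually rely on the weights or on input–output pairs (Mahendran & Vedaldi, 2015; Dosovitskiy & Brox, 2016). The theory also treats the encoder as known. Bruna et al. (2014) study recovery from pooled features, and Giryes et al. (2016) and Gilbert et al. (2017) analyze recovery from random layers. Puthawala et al. (2022) and Stojnic (2024) study the width needed for injectivity.

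Secret random networks have been proposed for hiding images (Yala et al., 2021). Carlini et al. (2021) match such encodings to a known list of originals, in part through inner products of encoded patches. Erdoğan et al. (2022) reconstruct inputs experimentally, knowing only the encoder's architecture. We know of no theorem that says when one encoded image determines the input of a deep pooled CNN with unknown weights.

We make two contributions.

First, we find the exact threshold for blind inversion. The side of the last feature map must exceed $(2c)^{1/4}$ times the square root of the side of the image. For a VGG16 layout on $224\times224$ color images, Conv4 is above the threshold and Conv5 is below it.

Second, we prove that above the threshold the pixel-by-pixel Gram matrix of the infinite-width features determines almost every image, up to the color symmetry. This is a global rigidity theorem in the sense of Singer & Cucuringu (2010) and Cruickshank et al. (2023). Their measurements are polynomial. Ours are transcendental, and we exploit this through a lemma of Ax (1971) and the transversal theorem of Rado (1942).

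## 2 Preliminaries

### 2.1 Network architecture

An image is a $c\times n^2$ matrix $X$ with columns $X_x$, $x\in\mathbb Z_n^2$, where $c\in\{1,3\}$. Let $B=\{-1,0,1\}^2$.

**Definition 2.1 (Random CNN).** Layer $\ell=1,\dots,L$ has $N_\ell$ channels, a fixed multiple of $N$. Starting from $X^{(0)}=X$, its $j$th channel is
$$x\mapsto\sqrt{2/N_\ell}\;\mathrm{ReLU}\Big(\sum_{a\in B}\langle W^{(\ell,j,a)},X^{(\ell-1)}_{x+a}\rangle\Big),$$
where the $W^{(\ell,j,a)}$ are independent standard Gaussian vectors. A *pooled* layer then averages over disjoint $2\times2$ blocks. The result is $X^{(\ell)}$. The first and last layers are not pooled, and no two consecutive layers are pooled.

VGG16 has this pattern when features are read before pooling, as in He et al. Suppose there are $S\ge2$ pooled layers, and write
$$s=2^S,\qquad n=ms,\qquad d=m^2,\qquad D=cn^2-\tbinom c2 .$$
Thus the last feature map has $d$ pixels. Throughout, $m\ge2$ is an integer not divisible by $3$. All limits are as $N\to\infty$ with everything else fixed.

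### 2.2 Decoders

A *blind decoder* is a sequence of measurable, possibly randomized, maps $X^{(L)}\mapsto\hat X$. It may depend on the architecture and on the distribution of the weights. An *informed decoder* also sees the weights.

The features of $X$ and $QX$ have the same law for every $Q\in O(c)$. A blind decoder can therefore learn at most $\Gamma=X^{\mathsf T}X$, which has $D$ degrees of freedom. We say that it *recovers* $X$ if
$$\operatorname{dist}(\hat X,X)=\min_{Q\in O(c)}\|\hat X-QX\|_F$$
tends to zero in probability. For nonnegative gray images this leaves no ambiguity.

## 3 Random-CNN-informed-decoder

We first show that pooling by itself does not prevent inversion. Let $Y_x=(X_{x+a})_{a\in B}$ be the patch at $x$. Let $\Omega$ be the set of images whose patches are pairwise linearly independent. It has full Lebesgue measure.

**Theorem 3.1 (Informed Inversion).** *Let $X\in\Omega$, and let $\hat X$ be any image that the same network maps to the same features as $X$. Then $\hat X\to X$ in probability.*

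The nonlinearity is needed here. Without it, the first pooling annihilates the striped image $(-1)^{x_1}$ for every choice of weights. All proofs are in the Appendix.

## 4 Random-CNN-blind-decoder

**Theorem 4.1 (Threshold).**

1. *If $n>\sqrt{2c}\,s^2$, there is a blind decoder with $\operatorname{dist}(\hat X,X)=O_P(N^{-1/2})$ for almost every $X$.*
2. *If $n<\sqrt{2c}\,s^2$, the set of images recovered by any given blind decoder has measure zero.*
3. *For $X\in\Omega$, no blind decoder has error $o_P(N^{-1/2})$ at both $X$ and $(1+N^{-1/2})X$.*

Equality in the threshold cannot occur, since $\sqrt{2c}$ is irrational. The table applies the theorem to the VGG16 layout with $n=224$ and $c=3$, where $D=150{,}525$.

| Layer | $s$ | Feature map | $d(d+1)/2$ | $\sqrt6\,s^2$ | Blind recovery |
|---|---|---|---|---|---|
| Conv3 | 4 | $56\times56$ | 4,918,816 | 39.2 | yes |
| Conv4 | 8 | $28\times28$ | 307,720 | 156.8 | yes |
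| Conv5 | 16 | $14\times14$ | 19,306 | 627.1 | no |

Conv1 and Conv2 are also invertible, because a decoder can append random layers of its own. Conv5 becomes invertible at $n=640$. Enlarging the image helps because the number of pixel pairs in the feature map grows as $n^4$, while the number of unknowns grows as $n^2$.

## 5 Theories on the Gram Matrix

**Notations.** A *pair* $p=\{x,y\}$ consists of two distinct pixels. For a covariance matrix $\Sigma$, put
$$\Delta_p=\Sigma_{xx}\Sigma_{yy}-\Sigma_p^2,\qquad \theta_p=\arccos\big(-\Sigma_p/\sqrt{\Sigma_{xx}\Sigma_{yy}}\big).$$
Starting from $K^{(0)}=\Gamma$, define $\Sigma^{(\ell)}=\mathcal AK^{(\ell-1)}$ and $C^{(\ell)}=\mathcal R\Sigma^{(\ell)}$, where
$$(\mathcal AK)_{xy}=\sum_{a\in B}K_{x+a,y+a},\qquad(\mathcal R\Sigma)_{xx}=\Sigma_{xx},\qquad(\mathcal R\Sigma)_p=\frac{\sqrt{\Delta_p}+\theta_p\Sigma_p}{\pi}.\tag{1}$$
The last expression is zero if a variance vanishes. For an unpooled layer, $K^{(\ell)}=C^{(\ell)}$. For a pooled layer, $K^{(\ell)}_{uv}$ is the mean of $C^{(\ell)}_{xy}$ over $x$ in block $u$ and $y$ in block $v$. Write $K(X)=K^{(L)}$.

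Here $(\mathcal R\Sigma)_{xy}=2\,\mathbb E[\mathrm{ReLU}(g_x)\mathrm{ReLU}(g_y)]$ for $g\sim\mathcal N(0,\Sigma)$, the kernel of Cho & Saul (2009). Up to normalization, the recursion is the one in the proof of Theorem A.7 of He et al.

The map $\mathcal R$ is injective, since it fixes the diagonal and is strictly increasing in each $\Sigma_p$. The eigenvalues of $\mathcal A$ are $(1+2\cos\alpha)(1+2\cos\beta)$ for grid frequencies $\alpha,\beta$. They are nonzero because $3\nmid n$. Hence only pooling can lose information about $\Gamma$.

### 5.1 Convergence

**Theorem 5.1 (Convergence).** *The set $\Omega$ is open and connected, and $K$ is analytic on it. For $X\in\Omega$,*
$$\hat K:=(X^{(L)})^{\mathsf T}X^{(L)}=K(X)+O_P(N^{-1/2}).$$
*If $X,X'\in\Omega$ and $K(X)=K(X')$, the laws of their features are mutually contiguous: the probabilities of a sequence of events tend to zero under one exactly when they do under the other.*

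So a blind decoder can estimate $K(X)$, and cannot consistently distinguish images that share it. In the recursion of He et al., the limiting output of the random DCN depends only on the $d$ diagonal entries of $K(X)$. Our decoder uses all $d(d+1)/2$ entries:
$$\hat X\in\arg\min_{X'}\|K(X')-\hat K\|_F.\tag{2}$$

### 5.2 Rank

**Theorem 5.2 (Rank).** *If $n>\sqrt{2c}\,s^2$, the Jacobian of $K$ has rank $D$ almost everywhere. If $n<\sqrt{2c}\,s^2$, its rank is less than $D$ throughout $\Omega$.*

The second statement counts entries. For the first, note that pooling replaces sixteen gradients by one combination, whose coefficients are the angles $\theta_p$. We show that these angles behave like indeterminates, so a rank computation may keep whichever of the sixteen gradients it needs.

### 5.3 Uniqueness

Full rank still allows several isolated solutions. The next result excludes them.

**Theorem 5.3 (Uniqueness).** *Let $n>\sqrt{2c}\,s^2$. For almost every $X$, every image $X'$ with $K(X')=K(X)$ equals $QX$ for some $Q\in O(c)$.*

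## 6 Discussion and Conclusions

At large width and above the threshold, the blur of the random CNN-DCN architecture comes from the decoder. Keeping the weights secret then hides only an orthogonal transformation of the colors. Below the threshold it hides a continuum of images that an informed decoder can tell apart.

These results concern information at large width. We do not bound how the constants depend on the image and the depth, so we make no claim at the actual widths of VGG16. We also do not show that (2) can be solved efficiently. Zero padding, max pooling and $l_2$-norm pooling remain open.

## Appendix A. Proof of Theories on Blind Inversion

### A.1 Convergence

*Proof of Theorem 5.1.* Let $\xi$ be the first color channel of $X$. If $Y_x$ and $Y_y$ are dependent, then $Y_x=0$ or $Y_y=\tau Y_x$ for some $\tau$. Each of the nine equations $\xi_{y+a}=\tau\xi_{x+a}$ shares pixels with at most two others, so three of them involve disjoint pixels. Hence the complement of $\Omega$ is an algebraic set of codimension at least two, and $\Omega$ is open and connected.

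On $\Omega$, the functions $W\mapsto\mathrm{ReLU}\langle W,Y_x\rangle$ have kinks on distinct hyperplanes, so they are linearly independent. Thus $C^{(1)}$ is positive definite. The same argument shows that $\mathcal R$ preserves positive definiteness, as do $\mathcal A$ and pooling. So all variances and all $\Delta_p$ are positive, and the recursion is analytic. Also $\Sigma^{(\ell)}_p>0$ for $\ell\ge2$.

Let $\hat K^{(\ell)}$ be the Gram matrix of $X^{(\ell)}$. Given the earlier layers, the pre-activation channels of layer $\ell$ are independent $\mathcal N(0,\mathcal A\hat K^{(\ell-1)})$ vectors. Chebyshev's inequality and the smoothness of $\mathcal R$ give $\hat K^{(\ell)}=K^{(\ell)}+O_P(N^{-1/2})$ by induction.

Now put $\Sigma=\Sigma^{(L)}=\mathcal R^{-1}K(X)$, and suppose $\|\tilde\Sigma-\Sigma\|\le R/\sqrt N$. Let $1+\varepsilon_i$ be the eigenvalues of $\Sigma^{-1}\tilde\Sigma$. The likelihood ratio of $\mathcal N(0,\tilde\Sigma)^{\otimes N_L}$ to $\mathcal N(0,\Sigma)^{\otimes N_L}$ has second moment $\prod_i(1-\varepsilon_i^2)^{-N_L/2}$. For large $N$ this is at most a constant $b_R$, and the same holds with the two laws exchanged. By Cauchy–Schwarz, an event of probability $\eta$ under either law has probability at most $\sqrt{b_R\eta}$ under the other.

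Apply this conditionally with $\tilde\Sigma=\mathcal A\hat K^{(L-1)}$, taking $R$ large. The law of the features is then mutually contiguous with a law that depends only on $K(X)$. ∎

### A.2 Independence of the angles

Fix a connected open set $U\subseteq\Omega$. Let $\mathcal M$ be the fraction field of the complex-valued real-analytic functions on $U$. Let $\mathbb F_\ell$ be the algebraic closure within $\mathcal M$ of $\mathbb C(X,\theta^{(1)},\dots,\theta^{(\ell)})$. The quantities $\Sigma$, $\sqrt{\Delta_p}$ and $z_p=e^{i\theta_p}$ of layer $\ell$ lie in $\mathbb F_{\ell-1}$. We omit layer indices when they are clear.

A *derivation* is a $\mathbb C$-linear map $\partial:\mathcal M\to\mathcal M$ satisfying the Leibniz rule. We use three standard facts:

- Derivations of subfields extend to $\mathcal M$.
- Their values on an algebraically independent set can be prescribed freely.
- An element is algebraic over a subfield exactly when every derivation killing that subfield kills it.

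For a real analytic function $f$, put
$$\lambda_f(\partial)=\frac{\partial e^{if}}{ie^{if}},\qquad\omega_f(\partial)=\partial f-\lambda_f(\partial).$$
Both are $\mathbb Q$-linear in $f$ and vanish for constant $f$. Moreover $\omega_f(v\cdot\nabla)=0$ for every vector $v$ over $\mathcal M$, where $\nabla$ is the gradient in $X$. Write $\lambda_p,\omega_p$ when $f=\theta_p$. With $t_x=\partial\Sigma_{xx}/(2\Sigma_{xx})$, direct calculation gives
$$\lambda_p=\frac{\partial\Sigma_p-(t_x+t_y)\Sigma_p}{\sqrt{\Delta_p}},\qquad
\pi\,\partial C_p=\theta_p\,\partial\Sigma_p+(t_x+t_y)\sqrt{\Delta_p}+\omega_p\Sigma_p.\tag{3}$$
By induction, each $\mathbb F_\ell$ is preserved by $\nabla$, and by any $\partial$ with $\partial X=0$ and constant $\omega_p$ in layers $1,\dots,\ell$.

The *cell* of an entry $e$ of $K^{(\ell)}$ is the set of pairs averaged in it, and we write $p\in e$. In an unpooled layer each pair is its own cell. In a pooled layer a cell has sixteen pairs off the diagonal and six on it. In all cases, for a constant $\kappa_e>0$,
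$$K^{(\ell)}_e\in\kappa_e\sum_{p\in e}\theta_p\Sigma_p+\mathbb F_{\ell-1}.\tag{4}$$

The first lemma and its proof are due to Ax (1971). We include the argument for the form we need.

**Lemma A.1.** *Let $f_1,\dots,f_k$ be real analytic and $\mathbb Q$-linearly independent modulo constants. Then the values $\omega_{f_j}(\partial)$ can be prescribed arbitrarily, with $\partial X=0$.*

*Proof.* Subtracting $(\partial X)\cdot\nabla$ makes $\partial X=0$ without changing $\omega$. So it suffices to exclude a nontrivial relation $\sum a_j\omega_{f_j}=0$ over $\mathcal M$.

Take a shortest relation, with one coefficient equal to $1$. For a coordinate derivative $\delta$ we have $\delta(\omega_f(\partial))=\omega_f([\delta,\partial])$. Therefore $\sum(\delta a_j)\omega_{f_j}=0$, and by minimality the $a_j$ are constants.

Write $a_j=\sum_rn_{jr}b_r$, where the $b_r$ form a $\mathbb Z$-basis of the group generated by the $a_j$. Put $u_r=\exp(i\sum_jn_{jr}f_j)$ and $v=i\sum a_jf_j$. Then $u_1$ is nonconstant, and $\partial v=\sum b_r\,\partial u_r/u_r$ for every $\partial$.

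Extend $u_1$ to a transcendence basis of $\mathbb C(v,u_1,u_2,\dots)$, and regard this field as the function field of a curve over the other basis elements. On this curve $\mathrm dv=\sum b_r\,\mathrm du_r/u_r$. Taking residues at a zero of $u_1$ gives $\sum b_r\operatorname{ord}(u_r)=0$, which contradicts the independence of the $b_r$. ∎

**Lemma A.2.** *In the first layer:*

*(a) The $\sqrt{\Delta_p}$ are linearly independent over $\mathbb C(X)$.*

*(b) Suppose $n^2>512c$. If all $\lambda_p(\partial)$ are constants, then they are zero and $\partial\Gamma$ is a multiple of $\Gamma$ over $\mathcal M$.*

*Proof.* (a) By Kummer theory it suffices to show that $\Delta_p\Delta_q$ is not a square when $p\ne q$. Let $p=\{x,y\}$ and $q=\{u,v\}$ with $x\notin q$. Set $X$ to zero on $x+B$ and choose it generically elsewhere.

There are $a\ne b$ in $B$ with $u+a,v+b\notin x+B$. The minor $\xi_{u+a}\xi_{v+b}-\xi_{u+b}\xi_{v+a}$ is then nonzero, so $\Delta_q\ne0$. At this image $\Delta_p$ and its gradient vanish, while its Hessian in $Y_x$ has rank $9c-1$. But the square of a polynomial has a Hessian of rank at most one at each zero.

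(b) The torus contains $\lfloor n/4\rfloor\lfloor n/3\rfloor>24c$ disjoint $4\times3$ rectangles. Hence the $9c\times n^2$ patch matrix $Y$ has full row rank even after any one column is deleted. So $\ker Y$ contains a vector $u$ over $\mathbb C(X)$ with no zero entry.

Put $G=\partial Y-Y\operatorname{diag}(t)$ and $E=G^{\mathsf T}Y+Y^{\mathsf T}G$. By (3), $E$ has zero diagonal and $E_p=\lambda_p\sqrt{\Delta_p}$. Since $u^{\mathsf T}Eu=0$, part (a) gives $\lambda_p=0$ for all $p$. Thus $E=0$. It follows that $G$ vanishes on $\ker Y$, so $G=RY$ for a matrix $R$. That is,
$$\partial Y_x=t_xY_x+RY_x\qquad\text{for every }x.$$

Let $a$ be a coordinate unit vector. Both $\xi_x$ and $\xi_{x+a}$ occur in the two patches $Y_x$ and $Y_{x+a}$. Comparing the two expressions for each derivative gives
$$(t_{x+a}-t_x)\xi_x=\alpha(Z_x),\qquad(t_{x+a}-t_x)\xi_{x+a}=\beta(Z_x).$$
Here $Z_x$ lists the $12c$ values in the union of the patches, and $\alpha,\beta$ are linear forms over $\mathcal M$ that do not depend on $x$.

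So the quadratic form $\alpha(Z_x)\xi_{x+a}-\beta(Z_x)\xi_x$ vanishes at every position $x$. It involves at most $24c$ monomials. Evaluating these on as many disjoint rectangles gives a nonsingular matrix, because different rectangles have independent variables. The form is therefore zero, and $\alpha$ is a multiple of the coordinate $\xi_x$.

Thus $t_{x+a}-t_x$ does not depend on $x$, and summing over the torus shows that it is zero. All $t_x$ equal one element $t$. Then $\partial\Sigma=2t\Sigma$, and inverting $\mathcal A$ gives $\partial\Gamma=2t\Gamma$. ∎

**Lemma A.3.**

*(a) The angles of layer $\ell$ are algebraically independent over $\mathbb F_{\ell-1}$.*

*(b) For $\ell\ge2$, the $\Sigma_p^{(\ell)}$ are algebraically independent over $\mathbb F_{\ell-2}(\operatorname{diag}\Sigma^{(\ell)})$, and so are the $z_p^{(\ell)}$.*

*(c) In each layer the $\Sigma_p$ are linearly independent over $\mathbb C$, and so are the $\Sigma_p/\sqrt{\Delta_p}$.*

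*Proof.* In layer 1, (c) follows from the linear independence of the $\Gamma_p$, the invertibility of $\mathcal A$, and Lemma A.2(a). In later layers it follows from (b).

We induct on the statement that the angles of layers $1,\dots,\ell$ are $\mathbb Q$-independent modulo constants. In layer 1, each $\theta_p$ is nonconstant, and $\nabla\theta_p$ is $\sqrt{\Delta_p}$ times a vector over $\mathbb C(X)$. So Lemma A.2(a) starts the induction.

Assume the statement for $\ell$, and let $p$ be a pair of layer $\ell$. Lemma A.1 gives $\partial$ with $\partial X=0$, $\omega_p=1$, and $\omega=0$ on all other angles of these layers. It kills $\mathbb F_{\ell-1}$ and the other angles of layer $\ell$, while $\partial\theta_p=1$. This proves (a).

By (4), the off-diagonal entries of $K^{(\ell)}$ are nonconstant affine functions of disjoint sets of angles, none of which occurs on the diagonal. They are therefore algebraically independent over $\mathbb F_{\ell-1}(\operatorname{diag}K^{(\ell)})$. The operator $\mathcal A$ acts invertibly on the diagonal and off-diagonal parts separately. Given the diagonal, $\Sigma_p$ and $z_p$ are algebraic over each other. This proves (b) for $\ell+1$.

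Finally, an integer relation modulo constants involving angles of layer $\ell+1$ would put a nontrivial Laurent monomial in the $z^{(\ell+1)}_p$ into $\mathbb F_{\ell-1}$. This contradicts (b) and completes the induction. ∎

### A.3 Rank

We first note that
$$|d-2cs^2|\ge4.\tag{5}$$
Indeed, $2cs^2$ is a nonsquare multiple of $8$, and squares are $0$, $1$ or $4$ modulo $8$. So only $m^2=2cs^2+1$ must be excluded. With $m=2k+1$, it would give $k(k+1)=cs^2/2\ge8c$. But the odd one of $k,k+1$ divides $c$, so $k(k+1)\le4c$.

Below the threshold, (5) gives $d(d+1)/2\le cn^2-3d/2<D$. This proves the second half of Theorem 5.2. For the rest of A.3 and in A.4 we work above the threshold, so that $d\ge2cs^2+4$ and $n^2>512c$.

For a matrix $H$ of the recursion and a set $F$ of pairs, let $r_H(F)$ be the rank over $\mathcal M$ of $\{\nabla H_p:p\in F\}$. Since $\Omega$ is connected, this is the rank at almost every image. It is at most $D$, because $H$ is a function of $\Gamma$.

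Let $F$ be a set of off-diagonal entries of $K^{(\ell)}$. Choose at most one pair from each of their cells, so that the chosen $\nabla\Sigma_p$ are independent. Rado's theorem, in its defect form (Oxley, 2011, §11.2), says that the largest possible number of chosen pairs is
$$\min_{F'\subseteq F}\Big[r_\Sigma\Big(\bigcup_{e\in F'}e\Big)+|F\setminus F'|\Big].\tag{6}$$

This number is a lower bound for $r_{K^{(\ell)}}(F)$. To see this, use (3) to write $\nabla K_e$ as $\kappa_e\sum_{p\in e}\theta_p\nabla\Sigma_p$ plus a vector over $\mathbb F_{\ell-1}$. A minor of these rows is a polynomial in the angles of layer $\ell$. The coefficient of the product of the chosen angles is a positive multiple of the corresponding minor of the $\nabla\Sigma_p$. If that coefficient is nonzero, so is the polynomial's value, by Lemma A.3(a).

**Lemma A.4.** *The pairs of each grid of the network carry weights $0\le w<1$, of total $D$, such that $r_H(F)\ge w(F)$ for all $F$ and all $H$ among the $K^{(\ell)},\Sigma^{(\ell)}$. The weight of an off-diagonal entry of $K^{(\ell)}$ is the total weight of its cell.*

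*Proof.* Choose a uniformly random residue class $I$ of $\mathbb Z_n^2$ modulo $s$. It has $d\ge2c+1$ pixels, and the Jacobian of their Gram matrix has rank $cd-\binom c2$. The off-diagonal entries already attain this rank. Indeed, for disjoint $c$-sets $J_1,J_2\subseteq I\setminus\{x\}$, the vanishing minor with rows $\{x\}\cup J_1$ and columns $\{x\}\cup J_2$ expresses $\Gamma_{xx}$ through them.

Choose uniformly a maximal set of pairs in $I$ with independent gradients. Then join each pixel outside $I$ to $c$ distinct pixels of $I$, chosen uniformly among those at cyclic $l_\infty$-distance at least $s$. There are at least $d-4$ candidates. The resulting set $J$ has $D$ pairs, and their gradients $\nabla\Gamma_p$ are independent.

Put $w(p)=\Pr(p\in J)$. Then $r_\Gamma(F)\ge\mathbb E|J\cap F|=w(F)$. The weight is translation invariant and vanishes on pairs inside an $s\times s$ block. Also
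$$w(p)\le\frac{2c}{s^2(d-4)}\le s^{-4}.$$
For pairs within one residue class, $w(p)\le2c/(s^2(d-1))<s^{-4}$.

Define the weights on coarser grids by summing over cells. No weight falls on a diagonal, and translation invariance persists. A pair on the last grid collects $s^4$ original pairs, some of them within one residue class. So all weights are less than $1$.

We now pass the inequality through the layers. The function $r_{\Sigma^{(\ell)}}(F)-w(F)$ is submodular and translation invariant. Its minimizers are closed under union, so the largest one is a translation invariant set. On such a set $\mathcal A$ acts invertibly, which gives $r_{\Sigma^{(\ell)}}(F)=r_{K^{(\ell-1)}}(F)\ge w(F)$. Hence the minimum is nonnegative.

Each term of (6) is now at least $w(F')+|F\setminus F'|\ge w(F)$. This gives the inequality for $K^{(\ell)}$. ∎

Taking $F$ to be all pairs of the last grid completes the proof of Theorem 5.2.

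### A.4 Uniqueness

The strict inequality $w<1$ leaves room for one more column in the Jacobian. The next lemma uses it.

**Lemma A.5.** *Suppose that $\partial K^{(h)}=0$, and that $\omega_p(\partial)$ is constant for all pairs of layers $1,\dots,h$. Then all these constants are zero.*

*Proof.* Write $\partial=\partial_0+v\cdot\nabla$ with $\partial_0X=0$. Consider a layer $\ell\le h$ such that $\partial$ kills the off-diagonal entries of $K^{(\ell)}$. Let $F$ be the set of these entries, and let $P$ be the union of their cells.

The augmented rows $(\nabla K_e,\partial_0K_e)$, $e\in F$, have rank $D$. The lower bound (6) applies equally to augmented rows, since $\partial_0$ preserves $\mathbb F_{\ell-1}$. Every term with $F'\ne F$ exceeds $D$, because $w<1$. Hence the rows $(\nabla\Sigma_p,\partial_0\Sigma_p)$, $p\in P$, have rank $D$, the same as without the last column. So there is $\tilde v$ over $\mathbb F_{\ell-1}$ such that $\tilde\partial=\partial_0+\tilde v\cdot\nabla$ kills $\Sigma_p$ for all $p\in P$.

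By (3), $\tilde\partial K_e\in\mathbb F_{\ell-1}$ for $e\in F$. Suppose it is nonzero for some $e$. Since $w(F\setminus\{e\})>D-1$, we can choose $D$ pairs with independent gradients from $D$ other cells. Add the row $e$ and the column $\tilde\partial$ to a corresponding minor. The coefficient of the product of the chosen angles is a nonzero multiple of $\tilde\partial K_e$. This gives rank $D+1$, a contradiction.

So $(v-\tilde v)\cdot\nabla$ kills $K_e$ for all $e\in F$. These gradients have rank $D$, so it also kills $\Gamma$ and the whole recursion. At layer $\ell$ we may therefore compute with $\tilde\partial$ in place of $\partial$. There are two cases.

- *Layer $\ell$ is unpooled.* Then $P$ contains all pairs, and (3) gives $t_x+t_y=-\omega_p\Sigma_p/\sqrt{\Delta_p}$. The left sides have alternating sum zero around any four-cycle of pixels. By Lemma A.3(c), all $\omega_p$ vanish. Hence $t=0$, so $\partial\Sigma^{(\ell)}=0$ and $\partial K^{(\ell-1)}=0$.
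- *Layer $\ell$ is pooled, and $\partial$ also kills the diagonal of $K^{(\ell)}$.* The coefficients of the angles in $\tilde\partial K_{uu}=0$ give $\partial\Sigma_p=0$ for $p\notin P$. Hence $\partial$ kills the off-diagonal entries of $K^{(\ell-1)}$.

No two consecutive layers are pooled, so these cases carry us from layer $h$ down to layer 1. They settle every unpooled layer. For a pooled layer $\ell$, the conclusions at layer $\ell-1$ and (3) give $\partial\Sigma^{(\ell)}=0$. Then $\sum_{p\in e}\omega_p\Sigma_p=0$ for every cell, and Lemma A.3(c) finishes the proof. ∎

*Proof of Theorem 5.3.* The map $K$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts about this structure (van den Dries & Miller, 1996):

- A definable set of positive measure has interior.
- A definable family of nonempty sets has a definable choice function.
- Definable maps do not raise dimension, and on an open domain they are analytic on a dense open subset.

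If the theorem fails, we obtain an analytic map $X\mapsto X'$ on an open set, with $K(X')=K(X)$ and $\Gamma'\ne\Gamma$. Primes denote quantities computed from $X'$.

Let $\Omega_0\subseteq\Omega$ be the dense open $O(c)$-invariant set where $X$ has rank $c$ and $\nabla K$ has rank $D$. The Gram matrices of its complement form a set of dimension less than $D$, whereas $K$ maps every ball onto a set of dimension $D$. So after shrinking the domain, $X,X'\in\Omega_0$.

Near these points, $X\mapsto\Gamma$ is a submersion onto a $D$-dimensional manifold, which $K$ immerses. Thus $\Gamma\mapsto\Gamma'$ is a local analytic diffeomorphism. Lifting it, we may assume that $X\mapsto X'$ is an analytic diffeomorphism on a connected open set $U$. All the lemmas now hold for the primed quantities in the same field $\mathcal M$.

We show that $K'^{(h)}=K^{(h)}$ implies $\Sigma'^{(h)}=\Sigma^{(h)}$, and hence $K'^{(h-1)}=K^{(h-1)}$. Descending from $h=L$ then gives the contradiction $\Gamma'=\Gamma$. For an unpooled layer this is the injectivity of $\mathcal R$. So let layer $h$ be pooled, and ignore all later layers.

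*Step 1: the two systems of angles span the same space.* Let $V,V'$ be their $\mathbb Q$-spans modulo constants. If $V\not\subseteq V'$, take a $\mathbb Q$-linear functional $\gamma$ on $V+V'$ that vanishes on $V'$ but not on $V$. Lemma A.1 gives $\partial$ with $\partial X'=0$ and $\omega_f(\partial)=\gamma(f)$ on $V+V'$. By (3), it kills $K'^{(h)}=K^{(h)}$, contradicting Lemma A.5.

By symmetry $V=V'$. So there is an invertible rational matrix $A$, indexed by the pairs of all layers, with
$$\theta'_q=\sum_pA_{qp}\theta_p+\text{const},\qquad\lambda'_q=\sum_pA_{qp}\lambda_p.\tag{7}$$

*Step 2: $A$ respects the order of the layers.* By Lemma A.3(b), the $z_p$ of layers $2,\dots,h$ are jointly algebraically independent over $\mathbb C(X)$. For one such $p$, choose $\partial$ with $\partial X=0$, $\lambda_p=1$, and all other $\lambda$ equal to zero. Then $\lambda'_q=A_{qp}$. Lemma A.2(b) shows that $A_{qp}=0$ for all $q$ in layer 1.

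Consequently every derivation that kills $X$ has $\lambda'_q=0$ in layer 1. By Lemma A.2(b), it kills $\Gamma'/\nu$, where $\nu=\operatorname{tr}\Gamma'$. So $\Gamma'/\nu$ has entries in $\mathbb F_0$.

We claim that a row of $A$ in layer $\ell$ involves only layers up to $\ell$. This holds for $\ell=1$. If it holds for the layers before $\ell$, the homogeneity of (1) puts $\Sigma'^{(\ell)}/\nu$, and hence $z'^{(\ell)}_q$, in $\mathbb F_{\ell-1}$. By (7), a power of $z'^{(\ell)}_q$ is a constant times a Laurent monomial in the $z_p$. If the highest layer in that monomial were $j>\ell$, we would contradict the independence of the $z^{(j)}_p$ over $\mathbb F_{j-2}$. This proves the claim.

*Step 3: layer $h$ is permuted within its cells.* We use the following observation twice. Let $f_1=\nu g_1$ and $f_2=\nu g_2$, where the $f_i,g_i$ are affine polynomials in algebraically independent elements over a field. If $f_1,f_2$ are nonconstant and not proportional, then $\nu$ lies in that field. This follows from $f_1g_2=f_2g_1$ by unique factorization.

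Apply it to $K^{(h)}=\nu\,(K'^{(h)}/\nu)$ in the variables $\theta^{(h)}$. We get $\nu\in\mathbb F_{h-1}$. Comparing coefficients of $\theta_p$ in (4) now gives, for every cell $e$ and pair $p$ of layer $h$,
$$\sum_{q\in e}A_{qp}\Sigma'_q=\mathbf 1_{\{p\in e\}}\,\Sigma_p.\tag{8}$$
By Lemma A.3(c), the diagonal block $A_h$ of $A$ belonging to layer $h$ connects only pairs in the same cell. Moreover $\Sigma'_q=\sum_pT_{qp}\Sigma_p$, where $T=(A_h^{\mathsf T})^{-1}$.

Apply the observation to (8) in the variables $\theta^{(h-1)}$. We get $\nu\in\mathbb F_{h-2}$, so $\Sigma'^{(h-1)}$ has entries in $\mathbb F_{h-2}$. Since layer $h-1$ is unpooled, the diagonals of $\Sigma^{(h)}$ and $\Sigma'^{(h)}$ also lie in $\mathbb F_{h-2}$.

By Lemma A.3(b), there is a derivation that kills $\mathbb F_{h-2}$, sends a given $\Sigma^{(h)}_p$ to $1$, and kills the other entries of $\Sigma^{(h)}$. For it, (3) and (7) give
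$$T_{qp}/\sqrt{\Delta'_q}=A_{qp}/\sqrt{\Delta_p}.$$
Distinct $\Delta_p$ are not constant multiples of each other, so each row of the invertible matrix $T$ has exactly one nonzero entry. For that entry $A_{qp}=1/T_{qp}$, and hence $\Delta'_q=T_{qp}^4\Delta_p$. Comparing coefficients of $\Sigma_p^2$ gives $T_{qp}^2=1$. Since $\Sigma_p$ and $\Sigma'_q$ are positive, $T_{qp}=1$.

Thus $T$ is a permutation that preserves each cell. Pairs matched by it have $\Sigma'_q=\Sigma_p$ and $\Delta'_q=\Delta_p$.

*Step 4: the permutation is the identity.* On the pairs of layer $h-1$ we have $C'=\tilde TC$, where $\tilde T=\mathcal A^{-1}T\mathcal A$. Comparing coefficients of $\theta_p^{(h-1)}$ gives
$$A_{qp}\Sigma_q'^{(h-1)}=\tilde T_{qp}\Sigma_p^{(h-1)}.$$
By Lemma A.3(c), $\tilde T$ has exactly one nonzero entry in each row, and hence in each column.

Let $\tilde T_{qp}\ne0$, and let $\mathbf e_p$ denote a coordinate vector. From $T\mathcal A=\mathcal A\tilde T$ we obtain
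$$T\sum_{a\in B}\mathbf e_{p+a}=\tilde T_{qp}\sum_{a\in B}\mathbf e_{q+a}.$$
Summing all coordinates gives $\tilde T_{qp}=1$. Summing over a cell shows that the nine translates of $p$ and those of $q$ meet it equally often. Let $\mu_x$ count the points of $x+B$ in each pooling block. Then $\mu_x+\mu_y$ is the same for $\{x,y\}=p$ as for $\{x,y\}=q$.

This sum determines the pair. In one dimension, the blocks form a cycle of length at least $m\ge6$. Each $\mu_x$ is an edge of this cycle with weights $(1,2)$ or $(2,1)$, and it determines $x$. The support of a sum of two such measures determines their edges. If the edges differ, each has an endpoint of its own that shows its weights. If they coincide, the sum is $(2,4)$, $(3,3)$ or $(4,2)$, which again determines the summands.

In two dimensions, $\mu_x=\mu_{x_1}\otimes\mu_{x_2}$, so the marginals determine the multisets $\{x_1,y_1\}$ and $\{x_2,y_2\}$. The two ways of matching them give sums that differ by $(\mu_{x_1}-\mu_{y_1})\otimes(\mu_{x_2}-\mu_{y_2})$. This vanishes only if they give the same pair.

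Hence $q=p$, and $T$ is the identity. So $\Sigma'_p=\Sigma_p$ and $\Sigma'_{xx}\Sigma'_{yy}=\Sigma_{xx}\Sigma_{yy}$ for all pairs of layer $h$. Applying the last identity to triples of pixels gives $\Sigma'^{(h)}=\Sigma^{(h)}$. ∎

### A.5 The two decoders

*Proof of Theorem 4.1.* (1) The operator $\mathcal A$ multiplies the trace by $9$, and $\mathcal R$ preserves it. Pooling divides it by at most $16$, since $C$ has nonnegative entries. So $\operatorname{tr}K(X)$ is at least a positive constant times $\|X\|_F^2$, and the continuous map $K$ is proper. The minimum in (2) is therefore attained, and a minimizer can be chosen definably. By Theorem 5.1,
$$\|K(\hat X)-K(X)\|_F\le2\|\hat K-K(X)\|_F=O_P(N^{-1/2}).$$
For almost every $X$, properness and Theorem 5.3 give $\hat X^{\mathsf T}\hat X\to\Gamma$ in probability. Near $\Gamma$, Theorem 5.2 makes $K$ an immersion of the manifold of rank-$c$ Gram matrices. Thus $\hat X^{\mathsf T}\hat X-\Gamma=O_P(N^{-1/2})$. Since $X$ has rank $c$, the same bound holds for $\operatorname{dist}(\hat X,X)$.

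(2) If a decoder recovers $X,X'\in\Omega$ with $K(X)=K(X')$, contiguity forces $\Gamma=\Gamma'$. Near almost every image, $\Gamma$ has rank $D$ as a map, and $K$ has a constant smaller rank. So there are local coordinates $(\alpha,\beta,\gamma)$, with $\dim\beta\ge1$, in which $K$ depends only on $\alpha$ and $\Gamma$ is an injective function of $(\alpha,\beta)$. The recovered set is measurable and contains at most one $\beta$ for each $(\alpha,\gamma)$. By Fubini's theorem it has measure zero.

(3) For both inputs, the conditional covariance of the last layer is $\Sigma^{(L)}+O_P(N^{-1/2})$. The proof of Theorem 5.1 makes their laws mutually contiguous. Their distance is $\|X\|_FN^{-1/2}$, and the claim follows. ∎

*Proof of Theorem 3.1.* Define infinite-width features by $\Phi^{(0)}_x=X_x$ and
$$\Phi^{(\ell)}_x=\sqrt2\,\mathrm{ReLU}\big(g_\ell(Y^{(\ell)}_x)\big)\in L^2,\qquad Y_x^{(\ell)}=(\Phi^{(\ell-1)}_{x+a})_{a\in B},$$
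followed by averaging in pooled layers. Here $g_\ell$ is an isonormal Gaussian process on the Hilbert space of patches. The Gram matrix of $\Phi^{(\ell)}$ is $K^{(\ell)}$.

We show that $\Phi^{(L)}(X')=\Phi^{(L)}(X)$ implies $X'=X$, descending through the layers. An unpooled layer determines its patches. In a pooled layer, each block gives an identity
$$\sum_x\mathrm{ReLU}\langle W,Y_x\rangle=\sum_x\mathrm{ReLU}\langle W,Y'_x\rangle$$
for all $W$ in the span of these eight patches. The left side has kinks on four distinct hyperplanes. Comparing the kinks and the jumps of the gradient gives $Y'_x=\pm Y_{\tau(x)}$, where $\tau$ permutes each block.

The features of the preceding layer are nonnegative, so the signs are positive. For $X\in\Omega$ these features are also distinct, so overlapping patches give $\tau(x+a)=\tau(x)+a$. Thus $\tau$ is a translation that preserves each block, and it must be the identity.

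Let $\Psi_N(X)=X^{(L)}$. The conditional law of large numbers, applied to two images together, gives
$$\|\Psi_N(X')-\Psi_N(X)\|\to\|\Phi^{(L)}(X')-\Phi^{(L)}(X)\|$$
in probability. The normalized weight matrices have operator norms $O_P(1)$, so $\Psi_N$ has Lipschitz constant $O_P(1)$. The convergence is therefore uniform on compact sets.

By homogeneity and the trace bound above, there is $b>0$ such that, with probability tending to one, $\|\Psi_N(X')\|\ge b\|X'\|$ for all $X'$. Hence $\hat X=O_P(1)$. Uniform convergence and the uniqueness just proved give $\hat X\to X$ in probability. ∎
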